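# When Ignoring Beats Complying: Same Expectation, Linear versus Stretched-Exponential Consensus Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider synchronous consensus processes on the complete graph with $n$ nodes, in which a node samples a constant number of colors and can only test them for equality. Every such update rule has a *complying version*, in which a node forgets its own color and uses one more sample in its place. The two have the same expected one-round behavior in every configuration. 3-Majority is the complying version of 2-Choices, and Berenbrink et al. (PODC 2017) showed that it is polynomially faster in the worst case.

We show that the gap can point the other way and can exceed every polynomial. We construct a rule with 32 samples, independent of $n$, that reaches consensus in $O(n)$ expected rounds from every configuration. Its complying version, started with four colors in proportions $3:3:1:1$, needs $\exp(\Omega(n^{1/10}))$ rounds with high probability. Changing one sign in the rule exchanges the two roles.

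## 1 Introduction

In a consensus process, each of $n$ anonymous nodes holds a color. In every round, all nodes sample a few random nodes and apply a common update rule. The process ends when one color remains. Two standard rules differ only in their reaction to inconclusive samples:

* **2-Choices.** If two samples agree, adopt their color. Otherwise keep your own.
* **3-Majority.** If two samples agree, adopt their color. Otherwise adopt the color of a third sample.

Berenbrink, Clementi, Elsässer, Kling, Mallmann-Trenn and Natale [1] describe this as the choice between *ignoring* and *complying*. They observe that the rules are identical in expectation, and prove that complying is polynomially faster when there are many colors.

The step from the first rule to the second can be applied to any rule: let a fresh sample play the part of the node's own color. This preserves the expected next configuration and can only increase the variance. Variance breaks ties and helps a process leave stable states, so one might expect two things. Complying should never cost much in the worst case. And as long as nodes keep changing color, the expected behavior should decide whether consensus takes polynomial time. We show that both expectations are false.

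### 1.1 Related Work

**2-Choices and 3-Majority.** The bounds in [1] are $\tilde O(n^{3/4})$ for 3-Majority and $\Omega(n/\log n)$ for 2-Choices. Ghaffari and Lengler [2] improved the first to $\tilde O(n^{2/3})$. Shimizu and Shiraga [3] showed that the worst-case times are $\tilde\Theta(\sqrt n)$ and $\tilde\Theta(n)$, and D'Archivio [4] gave the corresponding bounds for every initial configuration. The gap for this pair is therefore $\tilde\Theta(\sqrt n)$, in favor of complying. On stochastic block models the two rules can differ exponentially [5], but there they are not identical in expectation.

**General rules.** The comparison theorem of [1] applies to *anonymous consensus (AC) processes*, in which all nodes draw their new color from the same distribution. Complying versions are AC-processes. D'Amore et al. [6] show that $h$-Majority is optimal, up to polylogarithmic factors, among color-symmetric rules with $h$ samples. Neither result bounds the gap between a rule and its complying version. One unbounded gap is trivial: the rule "never change" has Voter, which copies one sample, as its complying version. We know of no earlier superpolynomial gap in this model in which the complying version is the slow one, or in which both rules converge.

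**Noise-induced effects.** Fluctuations of a fast variable can drive a slow one. Parker, Kamenev and Meerson [7] study a diffusion in which the square of a fast variable stabilizes an otherwise unstable population. Constable et al. [8] show that demographic noise can reverse the direction of selection. We use this idea. In our setting, however, the strength of the noise is not a free parameter: at the relevant configuration, both processes have variance $\Theta(1/n)$ per round. The rule has to detect a constant-factor difference in the *shape* of the noise.

### 1.2 Contribution & Approach

Write $P^c$ for the complying version of $P$. The following statement combines Theorems 2 and 3.

**Theorem 1 (Simplified).** *There are two update rules $P_+$ and $P_-$, each using 32 samples and only equality tests, and neither depending on $n$, with the following properties.*

1. *$P_+$ and $P_-^c$ reach consensus in $O(n)$ expected rounds from every configuration, with any number of colors.*
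2. *Started with four colors in proportions $3:3:1:1$ (up to rounding), $P_+^c$ and $P_-$ need $\exp(\Omega(n^{1/10}))$ rounds with probability $1-\exp(-\Omega(n^{1/10}))$.*

Neither rule ever freezes. A node switches to each other color with at least a constant times the probability with which it would do so under Voter. The rules are designed for the separation, and we have not optimized the exponent $1/10$.

Appendix B gives two limits on such examples. A convergent rule whose expected step majorizes the current configuration always takes polynomial time. This covers all rules compared in [1]. Also, with a bounded number of colors, a lower bound of $\exp(n^{\Omega(1)})$ for $P^c$ forces $P$ to take $n^{\Omega(1)}$ rounds.

**Approach.** As in [3], we measure progress by the sum $\gamma$ of the squared color frequencies. Our rules increase $\gamma$ in expectation everywhere except near
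$$x^*=(3/8,\ 3/8,\ 1/8,\ 1/8).$$
Near this point, the differences $a=x_1-x_2$ and $b=x_3-x_4$ are pulled toward zero by a *cubic* force. They therefore fluctuate on the scale $n^{-1/4}$, far above the noise of one round. The drift of $\gamma$ contains a term proportional to $b^2-3a^2$. The time average of this quantity is negative for the rule and positive for its complying version. One process is thus pushed past $x^*$, and the other is held back.

## 2 Consensus Model & Technical Framework

This section defines the rules and states the estimates shared by both bounds. Lemmas 2–4 are proved in Appendix A.

### 2.1 Model and Notation

Samples are drawn independently and uniformly from all $n$ nodes. A *configuration* is the vector $x$ of color frequencies. Let $p_l=\sum_i x_i^l$ and $\gamma=p_2$.

**Definition 1 (Local Rule).** Under a *local rule* with $h$ samples, a node adopts its own color or one of the sampled colors. The probabilities of these choices depend only on which of the $h+1$ colors are equal.

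Let $q_{ij}(x)$ be the probability that a node of color $i$ has color $j$ after one round. The *expected behavior* of the rule is the map $F$ given by $F_j(x)=\sum_i x_iq_{ij}(x)$.

**Definition 2 (Complying Version).** Under $P^c$, a node draws one extra sample and executes $P$ as if that sample were its own color.

Under $P^c$, every node adopts color $j$ with probability $F_j(x)$. So $P^c$ is an AC-process with the same expected behavior as $P$.

We write $x(t+1)=F(x(t))+\xi(t)$. A subscript $t$ on a function of the configuration, as in $\gamma_t$, means evaluation at $x(t)$. The symbol $\mathbb E_t$ denotes expectation given the history up to time $t$.

Throughout, $n$ is large and $\ell=n^{1/10}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\ell)}$. This property is preserved under polynomially many intersections. All asymptotic estimates are uniform over the stated initial configurations.

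### 2.2 The Update Rules

Fix a sign $s\in\{+1,-1\}$ and a large constant $\Lambda$. Let $g(y)=y^2-y/2$ and $\bar g=\sum_i x_ig(x_i)$, and define
$$u=\gamma-\tfrac5{16},\qquad D=\sum_i x_i\,(g(x_i)-\bar g)^2,\qquad Q=\sum_i x_i\,(\tfrac14-x_i)\,(g(x_i)-\bar g)^2,$$
$$H=u^{12}+\Lambda D^2-s\,u^4Q .$$
Both $u$ and $D$ vanish at $x^*$. Since $|Q|\le D$,
$$H<0\ \Longrightarrow\ u^8<D<u^4/\Lambda,\qquad\text{and always}\quad H\ge -D^{3/2}. \tag{1}$$

The function $H$ will govern the drift of $\gamma$. The cubic force comes from
$$K(y,y')=\left(\tfrac1{128}-yy'\right)\left(y+y'-\tfrac12\right)^4\left((y-y')^2+u^{10}\right).$$
For a symmetric function $J$, put $\langle J\rangle=\sum_{i<j}x_ix_j(x_i-x_j)^2J(x_i,x_j)$. Let $S=\langle1\rangle=p_3-p_2^2\in[0,1]$, and set
$$M(y,y')=S\,K(y,y')-\langle K\rangle+H,\qquad\text{so that}\quad \langle M\rangle=SH .$$
Finally, with $\lambda=\frac12(3/64)^5$, let
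$$\varphi(y,y')=\lambda+\tfrac12(yy')^5+\tfrac{\varepsilon}{2}\,(y'-y)\,M(y,y').$$

The expression $(y'-y)M$ is a polynomial in $y,y',p_2,p_3,\dots$. Choose $\varepsilon\in(0,1]$ so that $\varepsilon$ times the sum of the absolute values of its coefficients is at most $\lambda$. If $p_l$ is given degree $l$, then $\varphi$ has degree at most 31.

**Definition 3 (The Rule $P_s$).** A node draws one *candidate* sample and 31 further samples. It replaces each monomial $y^{d}(y')^{d'}p_{l_1}\cdots p_{l_m}$ of $\varphi$ by the indicator of the following event, which refers to fixed disjoint groups of the further samples:

* a group of $d$ samples has the node's own color;
* a group of $d'$ samples has the candidate's color;
* each of $m$ groups, of sizes $l_1,\dots,l_m$, is monochromatic.

The resulting number lies in $[\lambda/2,\ 1/2+3\lambda/2]$. The node adopts the candidate's color with this probability and otherwise keeps its own.

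**Lemma 1.** *For $j\ne i$, the rule $P_s$ has $q_{ij}=x_j\varphi(x_i,x_j)\in[\lambda x_j/2,\ x_j/2]$. Both $P_s$ and $P_s^c$ have expected behavior $F(x)=x+f$, where*
$$f_i=\varepsilon\sum_j x_ix_j(x_i-x_j)M(x_i,x_j),\qquad x\cdot f=\varepsilon SH .$$
*Both satisfy*
$$\mathbb E_t\gamma_{t+1}\ \ge\ \gamma_t+2\varepsilon S_tH_t+\frac{\lambda(1-\gamma_t)}{4n}. \tag{2}$$

*Proof.* Given own color $i$ and candidate color $j$, the mean of each indicator is its monomial evaluated at $(x_i,x_j)$. This gives $q_{ij}$, and the bounds follow from $x_ix_j\le1/4$. Subtracting outflow from inflow gives $f$. Pairing $(i,j)$ with $(j,i)$ gives $x\cdot f=\varepsilon\langle M\rangle$.

Next, $\mathbb E_t\gamma_{t+1}=\|x+f\|_2^2+\mathbb E_t\|\xi\|_2^2$. For $P_s$,
$$n\,\mathbb E_t\|\xi\|_2^2=\sum_i x_i\Big(1-\sum_jq_{ij}^2\Big)\ge\sum_i x_iq_{ii}(1-q_{ii})\ge\frac\lambda4(1-\gamma).$$
For $P^c_s$ the left side equals $1-\|F\|_2^2$, which is at least as large by convexity. ∎

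We call $P_+$ and $P_-^c$ the *free* processes, and $P_+^c$ and $P_-$ the *blocked* processes.

### 2.3 Behavior near $x^*$

Put
$$a=x_1-x_2,\quad b=x_3-x_4,\quad z=\sum_{j>4}x_j,\quad \rho=a^2+b^2+z,\quad \delta=|u|+\sqrt\rho .$$
For a small constant $r>0$, let
$$U=\{x:\ |x_i-x_i^*|\le\tfrac1{100}\text{ for }i\le4,\quad |u|\le r,\quad \rho\le r/\Lambda\}.$$
We choose $r$ first, then $\Lambda\ge 1$, and then $\varepsilon$. A constant is *absolute* if it depends on none of them.

**Lemma 2 (Local Drift).** *There are absolute constants $c_0\in(0,1/4]$ and $\kappa_a=153\kappa_b>0$ such that, for small enough $r$, the following hold on $U$. All implicit constants are absolute.*

* (a) *For $i\le4$, $x_i=x_i^*+O(\delta)$ and $f_i=O(\rho+u^{10})$. Also $S=3/256+O(\delta)$ and $D=\Theta(\rho)$.*
* (b) *If $z=0$, then $Q=(b^2-3a^2)/2048+O(\delta\rho)$.*
* (c) *We have*
$$(f_1-f_2)/\varepsilon=-(\kappa_a+O(\delta))\,a\,(a^2+u^{10})+O\big(\rho^2+z+(u^4+\Lambda\rho)\rho^{3/2}\big),$$
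*and the same holds for $f_3-f_4$ with $b$ and $\kappa_b$.*
* (d) *$z(x+f)\le(1-c_0\varepsilon)z$ and $\rho(x+f)\le\rho-2c_0\varepsilon\rho^2$.*

*Moreover, if $\Lambda$ is large enough:*

* (e) *Every configuration with $H<0$ lies in $U$ after renaming colors, and has $|u|\le r/8$ and $\rho=O(\Lambda^{-2})$.*

We use three scales:
$$\omega=n^{-9/20},\qquad L=\lceil n^{3/5}\log^2n\rceil,\qquad \nu=n^{-3/20}\log n .$$

**Lemma 3 (Confinement).** *Start any of the four processes in $U$ with $\rho_0\le r/(2\Lambda)$. Let $\tau$ be the first time with $|u_\tau|>r$. W.o.p., every $t\le n^2$ with $t<\tau$ satisfies*
$$x(t)\in U,\qquad \rho_t\le\frac{\rho_0}{1+c_0\varepsilon\rho_0t}+2\omega,\qquad\text{and}\quad z_t=0\ \text{ if }t\ge\sqrt n. \tag{3}$$

For $t\ge\sqrt n$, (3) implies $\rho_t\le3\omega$. Define the *core*
$$C=\{x\in U:\ z=0,\ \rho\le3\omega,\ |u|\le n^{-1/18}\}.$$
The next lemma is the only place where a rule and its complying version behave differently.

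**Lemma 4 (Averaging).** *There is a constant $c_1>0$ such that, for each of the four processes started in $C$, the following hold w.o.p.*

* (a) *For all $t\le L$, $x(t)\in U$ and $\rho_t\le5\omega$. Moreover $\rho_L\le3\omega$.*
* (b) *For all $t\le L$,*
$$u_t=u_0+2\varepsilon\sum_{j<t}S_jH_j+O(\nu)=(1+o(1))\,u_0+O(\nu).$$
* (c) *If $|u_0|\ge n^{-1/7}$, then $s\sum_{t<L}S_tu_t^4Q_t$ is negative for a free process and at least $c_1u_0^4Ln^{-1/2}$ for a blocked process.*

## 3 Upper Bound for the Free Processes

**Theorem 2.** *From every configuration, $P_+$ and $P_-^c$ reach consensus in $O(n)$ expected rounds.*

Outside the set $N=\{H<0\}$, inequality (2) guarantees progress. We first show that a free process gets past $N$ with constant probability.

### 3.1 Passing the Critical Configuration

**Lemma 5.** *For a free process started in $N$, there is a stopping time $\theta$ with $\mathbb E\theta=O(n)$ and $\Pr[u_\theta>r]\ge r/2$.*

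*Proof.* By Lemma 2(e), $u_0\ge-r/8$ and $\rho_0=O(\Lambda^{-2})$, so Lemma 3 applies for large $\Lambda$. Let $\theta$ be the first time $t$ at which $|u_t|>r$, or (3) fails, or $t=n^2$. We claim that w.o.p.
$$2\varepsilon\sum_{t<\theta}S_tH_t\ \ge\ -r/8-o(1)-o(1)\cdot\theta/n. \tag{4}$$

By (1), (3) and $D=O(\rho)$, the rounds $t<\min(\sqrt n,\theta)$ contribute at least
$$-O\Big(\varepsilon\sum_{t\ge0}\Big(\frac{\rho_0}{1+c_0\varepsilon\rho_0t}\Big)^{3/2}\Big)-O(\sqrt n\,\omega^{3/2})=-O(\sqrt{\rho_0})-o(1).$$
The constant in $O(\sqrt{\rho_0})$ is absolute. For large $\Lambda$, this contribution is therefore at least $-r/8-o(1)$.

Now let $\sqrt n\le t<\theta$. If $H_t<0$, then (1) gives $|u_t|=O(\omega^{1/8})=o(n^{-1/18})$, so $x(t)\in C$. Whenever such a time is not covered by an earlier block, start a *block* of $L$ rounds there. Rounds outside blocks have $H_t\ge0$. By the strong Markov property and a union bound, w.o.p. Lemma 4 holds for all blocks. There are three kinds of block.

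* A complete block that starts with $|u|\ge n^{-1/7}$ contributes a nonnegative amount, by Lemma 4(c).
* In any other complete block, $|u|\le2n^{-1/7}$ throughout, by Lemma 4(b). Each of its rounds has $H\ge-O(n^{-4/7}\omega)=-o(1/n)$.
* At most one block is cut short by $\theta$. By (1), it contributes at least $-O(L\omega^{3/2})=-o(1)$.

This proves (4). The left side of (4) is always at least $-2n^2$, so the exceptional event changes its expectation by $o(1)$.

On $U$ we have $1-\gamma\ge1/2$. Summing (2) up to the bounded stopping time $\theta$ gives
$$\mathbb Eu_\theta\ \ge\ -r/4-o(1)+(\lambda/8-o(1))\,\mathbb E\theta/n .$$
Since $u_\theta\le1$, we get $\mathbb E\theta=O(n)$. Hence $\Pr[\theta=n^2]=o(1)$, and Lemma 3 shows that $|u_\theta|>r$ with probability $1-o(1)$. With $p=\Pr[u_\theta>r]$,
$$-r/4-o(1)\le\mathbb Eu_\theta\le p-r(1-p)+o(1).$$
For $r\le1/4$ this gives $p\ge r/2$. ∎

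### 3.2 Proof of Theorem 2

Let $G=\{\gamma\ge7/8\}$. By (2), $\gamma$ increases in expectation by at least $\lambda/(32n)$ per round outside $N\cup G$. So from any configuration the process hits $N\cup G$ in $O(n)$ expected rounds. One *attempt* consists of the following phases.

**Phase 1: Reaching $N\cup G$.** Run until the process hits $N\cup G$. If it hits $G$, go to Phase 3.

**Phase 2: From $N$ to $G$.** Run for the time $\theta$ of Lemma 5, and then until the next visit to $N\cup G$. In the second part, $u$ is a submartingale bounded by 1, and $u\le r/8$ on $N$. Given $u_\theta>r$, optional stopping shows that this part ends in $G$ with probability at least $7r/8$. If the phase ends in $N$, the attempt fails.

**Phase 3: From $G$ to consensus.** While $\gamma\ge3/4$, the largest frequency $x_{\max}$ is at least $3/4$. Thus
$$S\ge x_{\max}(1-x_{\max})/4\ge 3(1-\gamma)/32 .$$
Also $H\ge u^{12}-u^8/(4\Lambda)=\Omega(1)$, because $u\ge7/16$ and $\Lambda$ is large. By (2), $\mathbb E_t(1-\gamma_{t+1})\le(1-c)(1-\gamma_t)$ for a constant $c>0$.

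By the maximal inequality for nonnegative supermartingales, $1-\gamma$ ever exceeds $1/4$ with probability at most $1/2$. Before consensus, $1-\gamma\ge1/n$. So the probability that neither this event nor consensus has occurred after $t$ rounds is at most $n(1-c)^t$. We run the phase for $O(\log n)$ rounds, which gives consensus with probability at least $1/3$.

From every configuration, an attempt takes $O(n)$ expected rounds and succeeds with probability $\Omega(1)$. Repeating attempts proves the theorem. ∎

## 4 Lower Bound for the Blocked Processes

**Theorem 3.** *There is a constant $c>0$ with the following property. Start $P_+^c$ or $P_-$ with exactly four colors, whose supports are within $n^{3/4}$ of $3n/8,\ 3n/8,\ n/8,\ n/8$. With probability at least $1-\exp(-cn^{1/10})$, all four colors survive for $\exp(cn^{1/10})$ rounds.*

*Proof.* Choose $c_2>0$ with $2c_2^8\le c_1/2$. Let $\eta=c_2n^{-1/16}$ and
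$$C'=\{x\in C:\ -n^{-1/18}\le u\le\eta\}.$$
The initial configuration has $\rho=O(n^{-1/2})$ and $u=O(n^{-1/4})$, so it lies in $C'$.

We show that $x(0)\in C'$ implies $x(L)\in C'$ w.o.p. Assume the conclusions of Lemma 4. No new colors appear and $\rho_L\le3\omega$, so only the range of $u_L$ needs checking.

*Case 1: $-n^{-1/18}/2\le u_0\le\eta/2$.* Since $\nu=o(\eta)$, the claim follows from $u_L=(1+o(1))u_0+O(\nu)$.

*Case 2: $u_0>\eta/2$.* Here $u_t=(1+o(1))u_0>0$ for all $t\le L$. The terms $\Lambda D_t^2$ sum to $O(L\omega^2)=o(\nu)$. By Lemma 4(b) and (c),
$$u_L-u_0\le2\varepsilon Lu_0^4\,\big(2u_0^8-c_1n^{-1/2}\big)+O(\nu)\le-\Omega(Ln^{-3/4})+O(\nu).$$
This is negative, because $Ln^{-3/4}\ge\nu\log n$. Hence $0<u_L<\eta$.

*Case 3: $u_0<-n^{-1/18}/2$.* Here $u_t=(1+o(1))u_0<0$. We have $u_t^8=\Omega(n^{-4/9})$ and $D_t=O(\omega)=o(n^{-4/9})$, so $H_t\ge u_t^{12}/2$. Since $S_t=\Omega(1)$,
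$$u_L-u_0\ge\Omega(Ln^{-2/3})-O(\nu)>0 .$$
Hence $u_0<u_L<0$.

Each block of $L$ rounds thus stays in $U$ and ends in $C'$, except with probability $e^{-\Omega(\ell)}$. All four colors are present in $U$. For small $c$, a union bound over $\lceil e^{c\ell}\rceil$ blocks finishes the proof. ∎

## 5 Conclusion & Future Work

For constant-sample rules on the complete graph, the expected behavior does not determine whether consensus takes polynomial time. Nor is the version with more variance always the safer choice. Two questions remain open.

**Size of the gap.** If $P$ takes polynomial time from every configuration, can $P^c$ need $\exp(n^{1-o(1)})$ rounds?

**Other initial configurations.** Theorem 3 concerns configurations near $x^*$. We do not know whether such a separation is possible with three colors. We also do not know whether a rule that is fast from every configuration can have a complying version that is superpolynomially slow, with high probability, from $n$ distinct colors.

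## A Auxiliary Tools and Full Proofs

### A.1 Concentration Tools

Nodes update independently. By Hoeffding's lemma, for every real $\mu$ and every vector $v$ with entries in $[-1,1]$ that is determined at time $t$,
$$\mathbb E_t\,e^{\mu\,v\cdot\xi(t)}\le e^{\mu^2/(2n)}. \tag{5}$$
In particular, $|v\cdot\xi(t)|\le\sqrt{\ell/n}$ w.o.p.

Suppose that $Z_t$ is determined at time $t+1$, that $B_t$ is determined at time $t$, and that $\mathbb E_te^{\mu Z_t}\le e^{\mu^2B_t/2}$ for all real $\mu$. Markov's inequality for the exponential supermartingale gives, for fixed $m$ and $\mu>0$,
$$\Pr\Big[\Big|\sum_{t<m}Z_t\Big|>\frac\mu2\sum_{t<m}B_t+\frac\ell\mu\Big]\le2e^{-\ell}. \tag{6}$$

### A.2 Proof of Lemma 2

Let $A=(x_1+x_2)/2$ and $B=(x_3+x_4)/2$, so that $A+B=(1-z)/2$. With $e=A-3/8$, expanding $\gamma$ gives $u=e+4e^2+O(\rho)$. Since $|e|\le1/100$, we get $e=O(\delta)$. The estimates for $x_i$ and $S$ follow.

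**The functions $D$ and $Q$.** As $g(y)-g(y')=(y-y')(y+y'-1/2)$,
$$D=\sum_{i<j}x_ix_j(x_i-x_j)^2\left(x_i+x_j-\tfrac12\right)^2 .$$
Call a pair *mixed* if $i\in\{1,2\}$ and $j\in\{3,4\}$. For such a pair, $x_i+x_j-1/2=(\pm a\pm b-z)/2=O(\sqrt\rho)$.

The pairs $(1,2)$ and $(3,4)$ contribute $\Theta(a^2)$ and $\Theta(b^2)$ to $D$. Mixed pairs contribute $O(\rho)$. Pairs with $j>4$ contribute $\Theta(z)$ in total. So $D=\Theta(\rho)$. This uses only the condition $|x_i-x_i^*|\le1/100$ for $i\le4$.

If $z=0$, then $g(A)=g(B)$ and $\bar g=g(A)+O(\rho)$. Up to errors $O(\delta\sqrt\rho)$, the four values $g(x_i)-\bar g$ are $a/8,\,-a/8,\,-b/8,\,b/8$. Substituting them into $Q$ proves (b).

**The drift.** Write $K_{ij}=K(x_i,x_j)$. All these values are $O(1)$, and
$$K_{12}=-(17\cdot2^{-15}+O(\delta))(a^2+u^{10}),\qquad K_{34}=-(2^{-15}+O(\delta))(b^2+u^{10}).$$
For mixed pairs, $K_{ij}=O(\rho^2)$. For $i\le4<j$,
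$$K_{ij}=\tfrac1{128}(x_i^*-\tfrac12)^4(x_i^*)^2+O(\delta),$$
which is at least a positive absolute constant. It follows that
$$\langle K\rangle=O(\rho^2+\rho u^{10}+z),\qquad H=O(u^{12}+\Lambda\rho^2+u^4\rho).$$
Since $\Lambda\rho\le r$, we get $f_i=O(\rho+u^{10})$, which completes (a).

Splitting $M$ into $SK$ and $H-\langle K\rangle$ gives
$$(f_1-f_2)/\varepsilon=2Sx_1x_2\,aK_{12}+a(x_1+x_2-\gamma)(H-\langle K\rangle)+O(\rho^2+z),$$
and similarly for $f_3-f_4$. The term $O(|a|u^{12})$ is absorbed in $O(\delta)\,au^{10}$. This proves (c), with
$$\kappa_a=2\cdot\tfrac3{256}\cdot\tfrac9{64}\cdot17\cdot2^{-15},\qquad \kappa_b=2\cdot\tfrac3{256}\cdot\tfrac1{64}\cdot2^{-15}.$$

In $\sum_{j>4}f_j$, the terms with both indices above 4 cancel. For $i\le4<j$, both $x_i-x_j$ and $M(x_i,x_j)=SK_{ij}+O(r)$ are at least positive absolute constants. Thus $\sum_{j>4}f_j\le-\Omega(\varepsilon z)$.

In (c), the main term has the opposite sign to $a$ and has size $O(r|a|)$. The error term is $O(\rho^2+z+r\rho^{3/2})$. Therefore
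$$(a+f_1-f_2)^2-a^2\le-\varepsilon\kappa_aa^4/2+O\big(\varepsilon\sqrt r\,(\rho^2+z)\big),$$
and likewise for $b$. Adding the three estimates and using $\rho^2\le3(a^4+b^4+z)$ proves (d) for small $r$.

**Location of $\{H<0\}$.** By (1), $H<0$ implies $|u|<\Lambda^{-1/4}$ and $D<\Lambda^{-2}$. Since $D=\Theta(\rho)$ near $x^*$, it suffices to show that sorted probability vectors with $u\to0$ and $D\to0$ converge coordinatewise to $x^*$.

Let $y$ be a coordinatewise limit along a subsequence. The $i$-th sorted entry is at most $1/i$, so each $p_l$ with $l\ge2$ converges to $\sum_iy_i^l$. Consider the probability measure that puts mass $y_i$ at the point $y_i$ for each $i$, and the remaining mass at 0. It has three properties:

* its mean is $5/16$;
* $g$ is constant on its support;
* the mass at a point $A>0$ is an integer multiple of $A$.

The support is not a single point, because 1 is not a multiple of $5/16$. So it consists of two points $A>5/16>B\ge0$ with $A+B=1/2$. The mass at $A$ is $jA$ for some $j\in\{1,2,3\}$.

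If $j=1$, the mean is $1/4+(2A-1)(A-1/4)\le1/4$, a contradiction. If $j=3$, then $B\ge1/6$, while the mass at $B$ is less than $1/16$, again a contradiction. So $j=2$, the mass at $B$ is $2B$, and $2A^2+2B^2=5/16$. This gives $A=3/8$, $B=1/8$ and $y=x^*$, proving (e). ∎

### A.3 Proof of Lemma 3

Let $\Phi(y)=y-c_0\varepsilon y^2$, which is increasing on $[0,1]$. Put $\beta_0=\rho_0$ and $\beta_{t+1}=\Phi(\beta_t)$. Induction gives $\beta_t\le\rho_0/(1+c_0\varepsilon\rho_0t)$.

Let $\mu=c'n\omega$ for a small constant $c'>0$. Suppose $x(t)\in U$, and let $\bar a,\bar b,\bar z$ be the values of $a,b,z$ at $F(x(t))$. For a standard normal $X$, we have $e^{3\mu y^2}=\mathbb Ee^{\sqrt{6\mu}\,yX}$. Combining this with (5) gives
$$\mathbb E_te^{3\mu a_{t+1}^2}\le(1-6\mu/n)^{-1/2}\exp\Big(\frac{3\mu\bar a^2}{1-6\mu/n}\Big),$$
and likewise for $b$. Since $nz_{t+1}$ is a sum of independent indicators,
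$$\mathbb E_te^{3\mu z_{t+1}}\le\exp\big(n\bar z(e^{3\mu/n}-1)\big).$$
Hölder's inequality and Lemma 2(d) now yield
$$\frac1\mu\log\mathbb E_te^{\mu\rho_{t+1}}\le\rho_t-2c_0\varepsilon\rho_t^2+O(c'\omega\rho_t+1/n)\le\Phi(\rho_t)+c_0\varepsilon\omega^2,$$
where we used that $c'$ is small and $1/n=o(\omega^2)$. Next,
$$\Phi(\rho_t)+c_0\varepsilon\omega^2-\Phi(\beta_t)\le\max\{\rho_t-\beta_t,\ \omega\}.$$
For $\rho_t\ge\beta_t+\omega$, this holds because $\rho_t^2\ge\beta_t^2+\omega^2$. For smaller $\rho_t$, it follows by monotonicity of $\Phi$.

Hence $W_t=e^{\mu(\rho_t-\beta_t)}$ satisfies $\mathbb E_tW_{t+1}\le W_t+e^{\mu\omega}$ before the exit time $\tau_U$ from $U$. So $\mathbb EW_{\min(t,\tau_U)}\le(t+1)e^{\mu\omega}$. Since $\mu\omega=c'\ell$, Markov's inequality shows that w.o.p. $\rho_t\le\beta_t+2\omega$ for all $t\le\min(\tau_U,n^2)$.

In particular, an exit by time $n^2$ does not violate $\rho\le r/\Lambda$. Nor does it violate $|x_i-x_i^*|\le1/100$: by Lemma 2(a) and (5), w.o.p. this difference is $O(\sqrt r)+o(1)$ after a step from $U$. So such an exit occurs at time $\tau$.

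Finally, Lemma 2(d) gives $\mathbb E[z_t\mathbf 1_{t\le\tau_U}]\le(1-c_0\varepsilon)^t$. A nonzero $z_t$ is at least $1/n$, so Markov's inequality gives the last part of (3). ∎

### A.4 Proof of Lemma 4

**Parts (a) and (b).** Only four colors are present. By Lemma 1,
$$u_{t+1}-u_t=2\varepsilon S_tH_t+\|f\|_2^2+2F(x(t))\cdot\xi(t)+\|\xi(t)\|_2^2 .$$
Apply (5) and (6) with $\mu=\sqrt{\ell n/L}$. W.o.p., all partial sums of the third term up to time $L$ are $O(\sqrt{L\ell/n})=O(\nu)$. The fourth term sums to $O(L\ell/n)=o(\nu)$ w.o.p.

As long as $|u|\le2n^{-1/18}$, Lemma 3 gives $x(t)\in U$ and $\rho_t\le5\omega$. Lemma 2(a) then gives
$$\|f\|_2^2=O(\omega^2),\qquad H_t=O(|u_t|\,n^{-11/18}+\omega^2).$$
We have $L\omega^2=o(\nu)$ and $Ln^{-11/18}=o(1)$. So for $t\le L$, up to and including the first time at which $|u|>2n^{-1/18}$, the first identity of (b) holds and
$$|u_t-u_0|\le o(1)\max_{j<t}|u_j|+O(\nu).$$
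It follows that $|u_t-u_0|\le o(|u_0|)+O(\nu)$, so this first time does not occur by round $L$. This proves (b), and (a) follows from Lemma 3.

**Time averages of $a^2$ and $b^2$.** Let $\zeta_t=\sqrt n\,(\xi_1(t)-\xi_2(t))$. Its conditional variance is a polynomial in $x(t)$ that does not depend on $n$. Let $\sigma_a^2$ be the value of this polynomial at $x^*$, and define $\sigma_b^2$ in the same way for colors 3 and 4. Both are positive. Put
$$V_a=\frac{\sigma_a^2}{2\varepsilon\kappa_a},\qquad V_b=\frac{\sigma_b^2}{2\varepsilon\kappa_b}.$$

Let $w_t=n^{1/4}a_t$ and $\Delta=n^{-1/2}$. Under (a) and (b) we have $\delta=o(1)$ and $u^{10}=o(\Delta)$, and the error term in Lemma 2(c) is $o(n^{-3/4})$. Therefore
$$w_{t+1}=w_t+\sqrt\Delta\,\zeta_t-\Delta\big(\varepsilon\kappa_aw_t^3+o(1+|w_t|^3)\big).$$
Here $w_t=O(n^{1/40})$, and w.o.p. $\zeta_t^2\le\ell$ for all $t<L$. So the noise term is $O(n^{-1/5})$ and the drift term is $O(n^{-17/40})$. Expanding powers gives
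$$w_{t+1}^2-w_t^2=2\sqrt\Delta\,w_t\zeta_t+\Delta\big(\zeta_t^2-2\varepsilon\kappa_aw_t^4+o(1+w_t^4)\big),$$
$$w_{t+1}^4-w_t^4=4\sqrt\Delta\,w_t^3\zeta_t+\Delta\big(6w_t^2\zeta_t^2-4\varepsilon\kappa_aw_t^6+o(1+w_t^6)\big),$$
since the remaining products are $O(n^{-23/40})=o(\Delta)$.

Let $m_j=L^{-1}\sum_{t<L}w_t^j$. Sum both identities over $t<L$ and divide by $\Delta L\ge\ell\log^2n$. The following hold w.o.p.

* The left sides telescope to $O(\ell)$, so they contribute $o(1)$.
* By (5) and (6) with $\mu=1/\log n$, the terms linear in $\zeta_t$ contribute $o(1+m_2)$ and $o(1+m_6)$, respectively.
* The averages of $\zeta_t^2$ and $w_t^2\zeta_t^2$ are $\sigma_a^2+o(1)$ and $(\sigma_a^2+o(1))m_2+o(1)$, respectively.

For the last item, replace $\zeta_t^2$ by $\min(\zeta_t^2,\ell)$, whose conditional mean is $\sigma_a^2+o(1)$ by (5). Set the summands to zero from the first time at which $\rho_t>5\omega$. The summands are then $O(n^{3/20})$. By Azuma's inequality, w.o.p. their sum differs from the sum of their conditional means by $O(n^{3/20}\sqrt{L\ell})=o(L)$.

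Since $m_2\le\sqrt{m_4}$, the first identity gives $m_4=V_a+o(1)$. The second then gives $m_6=3V_am_2+o(1)$. By Cauchy–Schwarz, $m_2^2\le m_4$ and $m_4^2\le m_2m_6$. Hence
$$\sqrt{V_a/3}-o(1)\ \le\ \frac{\sqrt n}{L}\sum_{t<L}a_t^2\ \le\ \sqrt{V_a}+o(1). \tag{7}$$
The same argument proves (7) for $b$ with $V_b$. In particular, $\sum_{t<L}\rho_t=O(Ln^{-1/2})$.

**The sign of the average.** Let $Y=\frac{\sqrt n}{L}\sum_{t<L}(b_t^2-3a_t^2)$. At $x^*$ we have $M(x_i^*,x_j^*)=0$ for all $i,j\le4$, and so $F(x^*)=x^*$.

Under $P_s^c$, a step from $x^*$ is multinomial with probabilities $x^*$. So $\sigma_a^2=3/4$, $\sigma_b^2=1/4$ and $V_a=V_b/51$. By (7),
$$Y\ge\sqrt{V_b}\,\big(1/\sqrt3-3/\sqrt{51}\big)-o(1),$$
and the bracket is positive.

Under $P_s$, a node of color 1 keeps its color with probability at least $1/2$. It moves to color 2 with probability at least $\frac38\cdot\frac12(9/64)^5$. Its contribution to the difference of the two supports has variance at least $4q_{11}q_{12}$. The same holds for nodes of color 2, so
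$$\sigma_a^2\ge\tfrac9{32}(9/64)^5 .$$
For pairs involving color 3 or 4 we have $\varphi\le(3/64)^5$. With $v=(0,0,1,-1)$,
$$\sigma_b^2\le(3/64)^5\sum_{i,j}x_i^*x_j^*(v_i-v_j)^2=\tfrac12(3/64)^5 .$$
Thus $\sigma_a^2/\sigma_b^2\ge\frac9{16}\cdot3^5>136$, and $3V_a>2V_b$. By (7),
$$Y\le\sqrt{V_b}-\sqrt{3V_a}+o(1)\le-(\sqrt2-1)\sqrt{V_b}+o(1).$$

**Part (c).** If $|u_0|\ge n^{-1/7}$, then $\nu=o(|u_0|)$, so $u_t=(1+o(1))u_0$ for all $t\le L$. Lemma 2(a), Lemma 2(b) and $\sum_{t<L}\rho_t=O(Ln^{-1/2})$ give
$$\sum_{t<L}S_tu_t^4Q_t=\frac{3}{256\cdot2048}\,u_0^4\,Ln^{-1/2}\,(Y+o(1)).$$
We have shown that $sY$ is at least a positive constant for $P_+^c$ and $P_-$, and at most a negative constant for $P_+$ and $P_-^c$. ∎

## B Limits of the Separation

The first limit explains why our rules must decrease $\gamma$ somewhere. Its norm hypothesis holds whenever $F(x)$ majorizes $x$.

**Proposition 1.** *Let $P$ be a local rule with $h$ samples whose only absorbing colorings are monochromatic. If $\|F(x)\|_2\ge\|x\|_2$ for all $x$, then $P$ reaches consensus in $O(n^{h+2})$ expected rounds from every configuration.*

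*Proof.* Before consensus, some node changes color with positive probability, and hence with probability $\Omega(n^{-h})$. It keeps its color with probability at least $n^{-h}$, since it may sample only itself. So $\mathbb E_t\|\xi\|_2^2=\Omega(n^{-h-2})$. The potential $\gamma\le1$ grows by at least this much in expectation in every round. ∎

The second limit shows that, with boundedly many colors, complying costs at most one exponential.

**Proposition 2.** *Suppose a local rule $P$ reaches consensus in at most $T$ expected rounds from every configuration with at most $k$ colors. Let $m=\lceil2T\rceil$. From the same configurations, $P^c$ needs at most $2m(n+1)^{km}$ expected rounds.*

*Proof.* Consider a possible step of $P$ from $x$ to $y$, and write $F=F(x)$. Put $v_j=y_j/F_j$ if $y_j>0$, and $v_j=0$ otherwise. The generating function of the next configuration and the AM–GM inequality give
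$$\Pr\nolimits_P[x\to y]\prod_{j:\,y_j>0}v_j^{ny_j}\le\prod_{i:\,x_i>0}\Big(\sum_jq_{ij}v_j\Big)^{nx_i}\le\Big(\sum_jF_jv_j\Big)^n=1 .$$
With $P^c$ in place of $P$, the left side is the probability that $n$ independent draws from $y$ have empirical distribution $y$. This is at least $(n+1)^{-k}$ [9, Section 11.1].

So every step is at least $(n+1)^{-k}$ times as likely under $P^c$ as under $P$. By Markov's inequality, $P$ finishes within $m$ rounds with probability at least $1/2$. Hence $P^c$ does so with probability at least $(n+1)^{-km}/2$. Restarting every $m$ rounds proves the claim. ∎
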